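\documentclass[aps,pra,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\STAB}{\mathcal{STAB}}
\newcommand{\ROT}{\mathcal{ROT}}
\newcommand{\TOF}{\mathcal{TOF}}

\begin{document}

\title{The statistical complexity of Clifford+$T$ classifiers on every classical data set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how non-Clifford gates change the ability of a quantum circuit to fit a given data set. We consider Clifford circuits with $k$ $T$ gates, clean ancillas, computational-basis inputs and one measured qubit. For every sample and every input distribution, their Rademacher and Gaussian complexities are given, up to universal constants, by an explicit convex program involving only the frequencies and affine ranks of the inputs. The same formula holds for $k$ Pauli rotations with arbitrary angles and for classical reversible circuits with $k$ Toffoli gates. It remains an upper bound for any number of measured qubits. For one measured qubit, it shows that $k\ge2$ $T$ gates raise the complexity on any sample by a factor $O(k/\sqrt{\log k})$, which is optimal, whereas the factor obtained from free robustness is exponential. It also gives the minimax agnostic learning rate for each input distribution, up to a factor logarithmic in the inverse rate. Finally, for every set of $n$-bit addresses, we determine the $T$ count needed to store arbitrary words at those addresses, up to a constant factor and an additive $O(\log^3 n)$.
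\end{abstract}

\maketitle

\section{Introduction}

Quantum circuits are widely studied as models for machine learning \cite{Biamonte}. Whether a trained model generalizes depends on its statistical complexity, that is, on how well it could have fitted noise. The Rademacher and Gaussian complexities measure this ability on the data actually at hand \cite{BM}. For quantum circuits, statistical complexity has been bounded in terms of the number of gates or parameters \cite{CaroDatta,Caro,Ohno}. Experiments with random labels have meanwhile drawn attention to how much such circuits can memorize \cite{GilFuster}.

Gates differ in what they contribute. Clifford circuits of any size can be simulated efficiently \cite{Gottesman}, and a resource such as the $T$ gate is needed to go beyond them. Bu, Koh, Li, Luo and Zhang asked how statistical complexity depends on the amount of such a resource \cite{Bu1,Bu2}. Using free robustness, they proved that on every sample, $k$ $T$ gates multiply the Rademacher complexity of Clifford circuits by at most $(1+\sqrt2)^k$ \cite{Bu2}. Counting circuits, as in Refs.~\cite{BPP,LKS,GKW}, gives bounds that are polynomial in $k$. Neither approach says what the complexity on a given data set is, or which features of the data decide it.

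A related question arises in fault-tolerant data loading. Low, Kliuchnikov and Schaeffer showed that the $T$ count of a lookup table can scale as the square root of its size \cite{LKS}. Li et al.\ recently proved that storing $b$-bit words at $m$ promised addresses takes $\Theta(\min\{m,\sqrt{bm}\})$ $T$ gates for the worst set of addresses \cite{Li}. Their hard set is a subcube, and other sets may be much cheaper.

In this work, we treat both questions for each individual data set. Our circuits have computational-basis inputs and clean ancillas, and they are measured only at the end. For binary classifiers, one convex program gives the Rademacher and Gaussian complexities up to universal constants (Theorem~\ref{thm:main}). Its value is the same for $T$ gates, continuous rotations and classical Toffoli gates. Thus on no data set do the quantum classifiers fit noise better, by more than a constant factor, than classical ones with the same number of nonlinear gates. The program also gives the best possible learning rate for each input distribution, up to a logarithmic factor (Theorem~\ref{thm:minimax}). The same methods give the $T$ count of a lookup table on each set of addresses, up to a constant factor and an additive polylogarithmic term (Theorem~\ref{thm:mem}).

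The main difficulty is to show that a few gates can fit noise on data that we do not get to choose. Each gate must gain as much capacity as the dimension of the data, however large that dimension is and whatever linear dependencies the data have. We start from Lov\'asz's description of the Dilworth truncation \cite{Lovasz}, which has been applied to rigidity \cite{LY} and to Hadamard products of linear spaces \cite{Bernstein,ADT}. We show that iterating it separates any union of $d$ affinely independent sets into linearly independent vectors, using $O(d)$ multiplications in a large field. Two rounds of hashing then bring the construction down to $\F_2$ with only a constant loss.

\section{Preliminaries}

Throughout, $C$ and $c$ denote positive universal constants, $\asymp$ denotes equality up to such constants, and $\log$ is to base two.

\subsection{Quantum-generated function classes}

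A circuit $\Phi$ acts on $\ket{x}\ket{0\cdots0}$, where $x\in\F_2^n$ and the number of ancillas is arbitrary. At the end, $b$ designated qubits are measured in the computational basis. Following Ref.~\cite{Bu2}, let $f_\Phi(x,y)$ be the probability of the outcome $y\in\F_2^b$, and let $\cF(\Omega)=\{f_\Phi:\Phi\in\Omega\}$. We consider three classes $\Omega$:
\begin{itemize}
\item $\STAB_T^{(k)}$: Clifford gates and at most $k$ $T$ gates;
\item $\ROT^{(k)}$: Clifford gates and at most $k$ rotations $e^{i\varphi P}$, with arbitrary angles $\varphi$ and Pauli strings $P$;
\item $\TOF^{(k)}$: NOT gates, CNOT gates and at most $k$ Toffoli gates.
\end{itemize}
Write $\STAB=\STAB_T^{(0)}$. A Toffoli gate can be built from seven $T$ gates and Clifford gates, so
\begin{equation}\label{eq:incl}
\TOF^{(\lfloor k/7\rfloor)}\subset\STAB_T^{(k)}\subset\ROT^{(k)} .
\end{equation}

\subsection{Statistical complexity}

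The empirical Rademacher complexity of $\cF$ on a sample $S=((x_i,y_i))_{i=1}^m$ is
\begin{equation}
\hat R_S(\cF)=\E\sup_{f\in\cF}\frac1m\sum_{i=1}^m\epsilon_if(x_i,y_i),
\end{equation}
where the $\epsilon_i$ are independent uniform signs. Standard normal variables in their place give the Gaussian complexity $\hat G_S$. Averaging over $S\sim D^m$ gives $R_D$ and $G_D$.

\subsection{The capacity of a data set}

For $A\subset\F_2^n$, let $r(A)$ be its affine rank, which is the linear rank of the vectors $\hat x=(1,x)$ with $x\in A$. Set $\beta_k(\emptyset)=0$, and otherwise
\begin{equation}
\beta_k(A)=(k+1)\,(r(A)+k).
\end{equation}
For a weight $\mu:\F_2^n\to[0,\infty)$, define
\begin{equation}\label{eq:Gamma}
\Gamma_k(\mu)=\max_p\sum_x\sqrt{\mu(x)\,p(x)},
\end{equation}
where $p$ is subject to
\begin{align*}
0\le p(x)&\le\min\{1,\mu(x)\}&&\text{for all }x,\\
p(A):=\sum_{x\in A}p(x)&\le\beta_k(A)&&\text{for all }A .
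\end{align*}
One may think of $p(x)$ as the number of bits that the circuit devotes to the input $x$. A single input can use at most one bit, and a set $A$ at most $\beta_k(A)$ bits.

For a sample $S$, let $\mu_S(x)$ be the number of indices $i$ with $x_i=x$. The program for $\Gamma_k(\mu_S)$ has at most $m$ variables and a concave objective, and its constraints can be checked by submodular minimization. Its value can therefore be approximated in polynomial time \cite{Schrijver}.

\section{Results}

\subsection{Statistical complexity bounds}

\begin{thm}\label{thm:main}
Let $n,m\ge1$ and $k\ge0$. Let $\cF=\cF(\Omega)$, where $\Omega$ is $\STAB_T^{(k)}$, $\ROT^{(k)}$ or $\TOF^{(k)}$. If $b=1$, then for every sample $S$ of size $m$,
\begin{equation}
\hat R_S(\cF)\asymp\hat G_S(\cF)\asymp\frac{\Gamma_k(\mu_S)}{m},
\end{equation}
and for every distribution $D$ with input marginal $\pi$,
\begin{equation}
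R_D(\cF)\asymp G_D(\cF)\asymp\frac{\Gamma_k(m\pi)}{m}.
\end{equation}
For arbitrary $b$, the upper bounds hold with the same constants, and the lower bounds hold when all labels equal $0^b$.
\end{thm}

The proof is in Appendices~\ref{app:upper}--\ref{app:lower}. The upper bound includes the setting of Ref.~\cite{Bu2}, in which there are no ancillas and all $n$ qubits are measured. The lower bound uses $O(k+b)$ ancillas.

For binary classifiers, Theorem~\ref{thm:main} yields the optimal replacement for the factor $(1+\sqrt2)^k$.

\begin{cor}\label{cor:ratio}
Let $b=1$. For every sample $S$,
\begin{equation}
\hat R_S(\cF(\STAB_T^{(k)}))\le\frac{C\,(k+1)}{\sqrt{\log(k+2)}}\,\hat R_S(\cF(\STAB)).
\end{equation}
Whenever $2^n\ge(k+1)^2$, some sample attains this bound up to a constant.
\end{cor}

Two examples show how the answer depends on the data. They are proved, together with the corollary, in Appendix~\ref{app:ex}.

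\noindent\textit{\textbf{Example 1}}: If $\pi$ is uniform on $\F_2^n$, then
\begin{equation}
\frac{\Gamma_k(m\pi)}{m}=\sqrt{\frac{\min\{m,\,2^n,\,(k+1)(n+k+1)\}}{m}} .
\end{equation}

\noindent\textit{\textbf{Example 2}}: Suppose that each input names a pair of items. Take a simple $\Delta$-regular graph on $n$ vertices, encode the edge $uv$ as $e_u+e_v\in\F_2^n$, and let $\pi$ be uniform on the edges. Then
\begin{equation}
\frac{\Gamma_k(m\pi)}{m}\asymp\sqrt{\frac{\min\{m,\,n\Delta,\,n(k+1)\}}{m}} .
\end{equation}
Here the complexity stops growing after about $\Delta$ $T$ gates, however large $n$ is.

\subsection{Generalization error bounds}

Let $er_D(\Phi)=1-\E_Df_\Phi(x,y)$, and let $er_S(\Phi)$ be its empirical counterpart. Combine Theorem~\ref{thm:main} with the Rademacher bound of Ref.~\cite{BM}. With probability at least $1-\delta$, every $\Phi\in\Omega$ then satisfies
\begin{equation*}
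er_D(\Phi)\le er_S(\Phi)+C\,\frac{\Gamma_k(\mu_S)}{m}+C\sqrt{\frac{\log(2/\delta)}{m}} .
\end{equation*}
The next theorem shows that no learning algorithm achieves a much better rate, even one designed for the input distribution. A learner here is any randomized map from $m$ examples to a classifier $h:\F_2^n\to\F_2$, whose error is $er_D(h)=\Pr_D[h(x)\ne y]$.

\begin{thm}\label{thm:minimax}
Let $b=1$, and let $\Omega$ be as in Theorem~\ref{thm:main}. For any distribution $\pi$ on $\F_2^n$, put $\varepsilon=\Gamma_k(m\pi)/m$ and
\begin{equation*}
\mathcal E=\inf_{\text{learner}}\ \sup_D\Big[\E\,er_D(h)-\inf_{\Phi\in\Omega}er_D(\Phi)\Big],
\end{equation*}
where $D$ ranges over distributions with input marginal $\pi$. Then
\begin{equation}
\frac{c\,\varepsilon}{\log(2/\varepsilon)}\le\mathcal E\le C\varepsilon .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:minimax}.

\subsection{Memorization bounds}

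We now ask for an exact fit. For a nonempty set $X\subset\F_2^n$, let $\tau_b(X)$ be the least $k$ such that every table $X\to\F_2^b$ is computed with certainty on $X$ by a circuit in $\STAB_T^{(k)}$. Nothing is required on inputs outside $X$. Define
\begin{align*}
\sigma_b(X)&=b+\max_{\emptyset\ne A\subset X}\min\Big\{\frac{b|A|}{r(A)},\sqrt{b|A|}\Big\},\\
\kappa_b(X)&=\min\{|X|-r(X),\ \sigma_b(X)\}.
\end{align*}

\begin{thm}\label{thm:mem}
For every nonempty $X\subset\F_2^n$ and every $b\ge1$,
\begin{equation}
c\,\kappa_b(X)\le\tau_b(X)\le C\big(\kappa_b(X)+\log^3(2n)\big).
\end{equation}
The lower bound also holds for arbitrary Pauli rotations and any success probability above $1/2$. An additive term is necessary: for infinitely many $n$, there is a set with $\kappa_1(X)\le3$ and $\tau_1(X)\ge\log n-2$.
\end{thm}

The proof is in Appendix~\ref{app:mem}. The circuits in the upper bound are classical and reversible. After uncomputation they therefore load the table coherently, as in the promised read-only memory of Ref.~\cite{Li}. For the $m=n\Delta/2$ addresses of Example 2 and $b=1$, they use $O(\Delta+\log^3n)$ $T$ gates, while the worst-case bound is $O(\sqrt{n\Delta})$.

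\section{Conclusion}

We have characterized the statistical complexity of binary Clifford+$T$ classifiers with clean ancillas on every classical data set. Up to constants, it depends on the data only through frequencies and affine ranks, and on the circuit only through the number of non-Clifford gates. Affine ranks also govern the learning rate and the cost of exact memorization, up to the logarithmic terms stated above.

We have not determined whether the logarithm in Theorem~\ref{thm:minimax} is needed. The best additive term in Theorem~\ref{thm:mem} lies between $\log n$ and $\log^3n$. Our lower bounds do not cover arbitrary multi-bit labels or circuits without ancillas, and our model excludes quantum inputs and adaptive measurements. Formulas for individual data sets in those settings, and for other resources, remain to be found.

\appendix
\onecolumngrid

\section{Basic tools}\label{app:tools}

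Call $X\subset\F_2^n$ \emph{$d$-colorable} if it is a union of $d$ affinely independent sets. Appending coordinates to the points of $X$ preserves this property. We use the following known results. The first three are theorems of Edmonds and Nash-Williams \cite{Schrijver}.

\begin{enumerate}
\item[(F1)] The function $\beta_k$ is integral, monotone and submodular. Hence the sets $X$ such that $|A|\le\beta_k(A)$ for all $A\subset X$ are the independent sets of a matroid, whose rank function is
\[
\rho_k(X)=\min_{A\subset X}\big(|X\setminus A|+\beta_k(A)\big).
\]
In particular, every $p$ feasible in Eq.~\eqref{eq:Gamma} satisfies $p(X)\le\rho_k(X)$ for all $X$.

\item[(F2)] The largest $d$-colorable subset of $X$ has size $\min_{A\subset X}(|X\setminus A|+d\,r(A))$. In particular, $X$ is $d$-colorable if and only if $|A|\le d\,r(A)$ for all $A\subset X$.

\item[(F3)] For a matroid with rank function $\rho$, the polytope $\{q\ge0:q(A)\le\rho(A)\text{ for all }A\}$ is the convex hull of the indicator vectors of the independent sets.

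\item[(F4)] The pseudo-dimension of a function class is the largest $d$ for which there are $d$ points and $d$ thresholds on which the class realizes all $2^d$ above/below patterns. If a class with values in $[0,B]$ has pseudo-dimension at most $d$, with $d\ge1$, then $\E\sup_f|\sum_{i=1}^M\epsilon_if(z_i)|\le CB\sqrt{dM}$ for Rademacher or Gaussian $\epsilon_i$. This is Dudley's entropy bound combined with Haussler's packing bound \cite{Haussler,Talagrand}.

\item[(F5)] If $N$ vectors $w\in\{\pm1\}^m$ have pairwise Euclidean distances at least $a$, then $\E\max_w\sum_i\epsilon_iw_i\ge c\min\{a\sqrt{\log N},a^2\}$ for Rademacher $\epsilon_i$ \cite{Talagrand}.

\item[(F6)] If $d\ge v\ge1$, then $d$ real polynomials of degree at most $v$ in $v$ variables have at most $(8ed)^v$ sign patterns in $\{-1,0,1\}^d$. This is a case of Warren's bound \cite{GJ}.

\item[(F7)] A nonzero polynomial of degree at most $d$ over $\F_{2^s}$ vanishes at a uniformly random point with expected multiplicity at most $d/2^s$ \cite{DKSS}.

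\item[(F8)] Multiplication in $\F_{2^s}$ can be done with $O(s)$ AND gates and any number of XOR gates \cite{CC}.
\end{enumerate}

We also need a weak form of the correlation gap inequality \cite{CCPV}.

\begin{lem}\label{lem:sample}
Let $z_1,\dots,z_M$ be independent draws, each either blank or an element of a matroid with rank function $\rho$. Let $Z$ be the set of elements drawn, and let $p(x)=\sum_i\Pr[z_i=x]$. If $p(A)\le\rho(A)$ for all $A$, then $\E\rho(Z)\ge\frac12\sum_xp(x)$.
\end{lem}

\begin{proof}
Let $Z_i$ be the set obtained by omitting draw $i$, and let $\mathrm{cl}$ denote closure. The nonblank draws with $z_i\notin\mathrm{cl}\,Z_i$ are independent in the matroid. Hence
\[
\E\rho(Z)\ge\sum_{i,x}\Pr[z_i=x]\Pr[x\notin\mathrm{cl}\,Z_i]\ge\sum_xp(x)-\E\,p(\mathrm{cl}\,Z)\ge\sum_xp(x)-\E\rho(Z).\qedhere
\]
\end{proof}

The two parts of Theorem~\ref{thm:main} are proved together. Let the pairs $(x_i,y_i)$ be independent, but not necessarily identically distributed, and put
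\begin{equation}\label{eq:mu}
\mu(x)=\sum_{i=1}^m\Pr[x_i=x].
\end{equation}
A fixed sample gives $\mu=\mu_S$, and a sample from $D^m$ gives $\mu=m\pi$.

\section{Proof of Theorem 1: upper bound}\label{app:upper}

Since $\beta_{7k}\le49\beta_k$, we have $\Gamma_{7k}\le7\Gamma_k$. By Eq.~\eqref{eq:incl}, it suffices to treat $\ROT^{(k)}$. We first count circuits in a way that does not depend on the number of ancillas, in the spirit of Ref.~\cite{GKW}. Continuous angles are handled by polynomial sign patterns, as in Ref.~\cite{CaroDatta}.

\begin{lem}\label{lem:normal}
Restrict the inputs to an affine subspace $F$ of affine rank $r$.

(a) The output distributions $\omega(z|x)$ of circuits in $\ROT^{(k)}$ with $t$ measured qubits fall into at most $2^{2(k+t)(r+k+t)}$ families. Within a family, each $\omega(z|x)$ is a fixed real polynomial of degree at most $2k$ in the $2k$ variables $\cos\varphi_l,\sin\varphi_l$.

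(b) Let $\Phi\in\ROT^{(k)}$ have $b$ measured qubits. There is an invertible linear map $y\mapsto(y',z,y'')$, with $z\in\F_2^t$, $t\le2k$ and $y''\in\F_2^j$, such that
\begin{equation}\label{eq:normal}
f_\Phi(x,y)=2^{-j}\,\mathbf 1[y'=\lambda(x)]\;\omega(z|x),
\end{equation}
where $\lambda$ is affine and $\omega$ is as in (a).
\end{lem}

\begin{proof}
NOT and CNOT gates implement an affine bijection $\F_2^{r-1}\to F$, so we may assume that there are $r-1$ input qubits. Move all Clifford gates to the end. The circuit then applies $V=e^{i\varphi_kP_k}\cdots e^{i\varphi_1P_1}$ and measures commuting Pauli operators $Q_1,Q_2,\dots$.

(a) Expand $V$, $V^\dagger$ and the measurement projector. This writes $\omega(z|x)$ as a linear combination of expectations, in the state $\ket{x,0}$, of words in the $K=k+t$ operators $P_l,Q_l$. The coefficients depend only on $z$ and the angles, and they have the stated degree.

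Write the $l$-th operator as $i^{e_l}\mathsf X^{u_l}\mathsf Z^{v_l}\otimes\mathsf X^{u'_l}\mathsf Z^{v'_l}$, where the second factor acts on the ancillas. The triples $(e_l,u_l,v_l)$ take $2Kr$ bits to specify. The ancilla factor of a word has expectation zero unless its vectors $u'_l$ sum to zero. In that case its expectation is a sign determined by the products $u'_l\cdot v'_{l'}$. These products and the space of linear relations among the $u'_l$ take at most $2K^2$ further bits.

(b) For $a\in\F_2^b$, let $Q_a=\prod_lQ_l^{a_l}$. Let $M$ be the space of those $a$ for which the $\mathsf X$-part of $Q_a$ lies in the span of the $\mathsf X$-parts of $P_1,\dots,P_k$. Let $N\subset M$ be the space of those $a$ for which $Q_a$ is diagonal and commutes with every $P_l$. Each of these two requirements imposes at most $k$ linear conditions on $M$. Thus $t=\dim M-\dim N\le2k$.

Extend a basis of $N$ to one of $M$ and then to one of $\F_2^b$. Let $y',z,y''$ be the inner products of $y$ with the three groups of basis vectors. For $a\in N$, the value of $a\cdot y$ is deterministic and affine in $x$. For $a\notin M$, the operator $V^\dagger Q_aV$ has no diagonal term, so $\E(-1)^{a\cdot y}=0$. Hence $y''$ is uniform and independent of $(y',z)$. Finally, $z$ can be computed from $y$ by CNOT gates.
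\end{proof}

For $L\subset\F_2^n$, and for Rademacher or Gaussian $\epsilon_i$, let
\[
\Sigma(L)=\E\sup_{\Phi\in\ROT^{(k)}}\sum_{i:x_i\in L}\epsilon_if_\Phi(x_i,y_i).
\]
This quantity is subadditive over disjoint sets.

\begin{lem}\label{lem:pieces}
We have $\Sigma(L)\le C\sqrt{\mu(L)\beta_k(L)}$ and $\Sigma(\{x\})\le\min\{\mu(x),\sqrt{\mu(x)}\}$.
\end{lem}

\begin{proof}
Let $L\ne\emptyset$, let $F$ be its affine span, and let $r=r(L)$. Let $\cF_j$ consist of the functions $f_\Phi$ on $F\times\F_2^b$ that have the form \eqref{eq:normal} with exponent $j$. Pad $z$ with zeros to length $2k$, and put $h=r+2k+j$. Suppose that $\cF_j$ realizes all patterns on $d\ge h$ points.

The set $\{(x,y):y'=\lambda(x)\}$ is an affine subspace of affine rank at most $h$. Its intersection with the $d$ points is determined by an affine basis of that intersection, for which there are at most $(ed/h)^h$ choices. The values of $z$ on the intersection are determined by its values on the basis. At the other points the function is zero. Lemma~\ref{lem:normal}(a) and (F6) therefore give
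\[
2^d\le(ed/h)^h\;2^{2kh}\;2^{6k(r+3k)}\;(8ed)^{2k}.
\]
Writing $d=u(k+1)h$ and taking logarithms shows that $u\le C+C\log(2+u)$. So $u$ is bounded, and $d\le C(1+j)\beta_k(L)$. Let $M_L$ be the number of inputs $x_i$ in $L$. By (F4),
\[
\Sigma(L)\le C\sum_{j\ge0}2^{-j}\,\E\sqrt{(1+j)\beta_k(L)M_L}\le C\sqrt{\beta_k(L)\mu(L)} .
\]

For the second bound, let $s_y$ be the sum of the $\epsilon_i$ with $(x_i,y_i)=(x,y)$. Since $f_\Phi(x,\cdot)$ is a probability vector, $\sum_ys_yf_\Phi(x,y)\le(\sum_ys_y^2)^{1/2}$. The expectation of the right side is at most $\E\sqrt{M_{\{x\}}}\le\min\{\mu(x),\sqrt{\mu(x)}\}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We build a feasible $p$ by the water-filling procedure of Ref.~\cite{Fujishige}, working on the support of $\mu$. Call $A$ tight if $p(A)=\beta_k(A)$. By submodularity, a union of tight sets is tight. Let the time $\theta$ run from $0$ to $1$, and set $p(x)=\theta\mu(x)$ until $x$ reaches its cap $\min\{1,\mu(x)\}$ or belongs to a tight set. Freeze $p(x)$ at that moment, which we call $\theta(x)\in(0,1]$.

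By Lemma~\ref{lem:pieces}, a point frozen at its cap has $\Sigma(\{x\})\le\sqrt{\mu(x)p(x)}$. These points contribute at most $\Gamma_k(\mu)$ in total.

For $j\ge0$, let $L_j$ be the set of the other points with $4^{-j-1}<\theta(x)\le4^{-j}$. Let $A_j$ be the union of the sets that are tight at time $4^{-j}$. Then $A_j$ is tight and contains $L_j$, and all its points are frozen by that time. Hence $\beta_k(L_j)\le\sum_{\theta(x)\le4^{-j}}p(x)$. It follows that
\[
\sum_j\sqrt{\mu(L_j)\beta_k(L_j)}\le\frac12\sum_j\Big(2^{-j}\mu(L_j)+2^j\!\!\sum_{\theta(x)\le4^{-j}}\!\!p(x)\Big)\le\sum_x\Big(\mu(x)\sqrt{\theta(x)}+\frac{p(x)}{\sqrt{\theta(x)}}\Big)\le2\Gamma_k(\mu).
\]
Lemma~\ref{lem:pieces} and subadditivity give $\Sigma(\F_2^n)\le C\Gamma_k(\mu)$.
\end{proof}

\section{Interpolation with few nonlinear gates}\label{app:interp}

The \emph{cost} of a Boolean map is the number of AND gates needed to compute it when XOR gates and constants are free. A map of cost $k$ is computed by a circuit in $\TOF^{(k)}$. The indicators of all $2^w$ values of a $w$-bit string together cost at most $2^w$, since they are sums of monomials. We identify $\F_{2^s}$ with $\F_2^s$, so affine maps $\F_2^n\to\F_{2^s}$ are free.

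The first lemma is a case of Lov\'asz's theorem \cite{Lovasz}, in the form used in Refs.~\cite{LY,ADT}. We include a proof because we need it in characteristic two.

\begin{lem}\label{lem:lovasz}
Let $(v_x)_{x\in A}$ be finitely many nonzero vectors over an infinite field, with rank function $\rho$. There are linear functionals $\ell,\ell'$ and a partition $\mathcal P$ of $A$ such that the vectors $(\ell(v_x)v_x,\ \ell'(v_x)v_x)$ have rank at least $\sum_{P\in\mathcal P}(2\rho(P)-1)$.
\end{lem}

\begin{proof}
Let $(L_x)_{x\in A}$ be any subspaces of dimension one or two, and write $L_P=\sum_{x\in P}L_x$. We claim that there are a functional $\lambda$, vanishing identically on no $L_x$, and a partition $\mathcal P$ such that
\begin{equation}\label{eq:dil}
\dim\sum_x(L_x\cap\ker\lambda)\ge\sum_{P\in\mathcal P}(\dim L_P-1).
\end{equation}
We use induction on the ambient dimension. If every $L_x$ has dimension one, take singletons and a generic $\lambda$.

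Otherwise, let $\dim L_e=2$. As the field is infinite, there is a nonzero $v\in L_e$ such that, for every $P\subset A$, $v\in L_P$ implies $L_e\subset L_P$. The images $\bar L_x$ modulo $v$ are nonzero. Apply the claim to them and pull the functional back. The left side of Eq.~\eqref{eq:dil} is one larger than in the quotient, because the sum contains $v$.

Blocks with $v\notin L_P$ satisfy $\dim L_P=\dim\bar L_P$. Merge all the other blocks into one block $Q$. Their spaces all contain $L_e$, so
\[
\dim L_Q-1\le1+\sum_{P\subset Q}(\dim L_P-2)=1+\sum_{P\subset Q}(\dim\bar L_P-1).
\]
Thus the right side grows by at most one, which proves the claim.

Now take $L_x=\langle v_x\rangle\oplus\langle v_x\rangle$ and write $\lambda(u,u')=\ell'(u)-\ell(u')$. Then $L_x\cap\ker\lambda$ is spanned by $(\ell(v_x)v_x,\ell'(v_x)v_x)$, and $\dim L_P=2\rho(P)$.
\end{proof}

A random affine function is fully random on one independent set. Iterating Lemma~\ref{lem:lovasz} gives a cheap function that is fully random on most of any union of $d$ such sets.

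\begin{lem}\label{lem:hash}
Let $d$ be a power of two and let $s\ge1$. There is a random function $H_{d,s}:\F_2^n\to\F_{2^s}$ of cost $O(ds)$, drawn in two stages, with the following property. For every $d$-colorable $Y$, the first stage determines a subset $Y^\circ\subset Y$ with
\[
\E|Y\setminus Y^\circ|\le2d|Y|/2^s .
\]
Given the first stage, the values of $H_{d,s}$ on $Y^\circ$ are independent and uniform.
\end{lem}

\begin{proof}
Let $2^J=2d$. Define $\psi_0(x)=\hat x$ and, for $0\le j<J$,
\[
\psi_{j+1}(x)=\big(\ell_j(\psi_j(x))\,\psi_j(x),\ \ell'_j(\psi_j(x))\,\psi_j(x)\big).
\]
In the first stage, draw the linear functionals $\ell_j,\ell'_j$ uniformly over $\F_{2^s}$. In the second stage, let $H_{d,s}$ be a uniformly random linear functional of $\psi_J$. Let $Y^\circ$ be a maximal subset of $Y$ whose images under $\psi_J$ are linearly independent. The values on $Y^\circ$ are then independent and uniform.

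We have $\psi_j(x)=u_j(x)\otimes\hat x$, where $u_j(x)$ has $2^j$ entries. A functional of $\psi_j(x)$ is a sum of $2^j$ products, each of an entry of $u_j(x)$ with an affine function of $x$. Passing from $u_j$ to $u_{j+1}$ therefore takes $4\cdot2^j$ field multiplications. The total is $O(d)$ multiplications, which cost $O(ds)$ by (F8).

It remains to bound $|Y\setminus Y^\circ|$. Let $r_j(A)$ be the rank of $\psi_j(A)$. We claim that over the algebraic closure of $\F_2$, the functionals can be chosen so that
\begin{equation}\label{eq:invariant}
r_j(A)\ge1+2^{j-J}(|A|-1)\qquad\text{for all }0\le j\le J\text{ and }\emptyset\ne A\subset Y .
\end{equation}
For $j=0$, this is clear if $|A|=1$. Otherwise $r(A)\ge2$, and $|A|\le d\,r(A)\le2d(r(A)-1)$.

Suppose that it holds for some $j<J$. In particular, the vectors $\psi_j(x)$ with $x\in Y$ are nonzero. For a given $A$, Lemma~\ref{lem:lovasz} supplies functionals and a partition into $t\ge1$ blocks with
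\[
r_{j+1}(A)\ge\sum_P(2r_j(P)-1)\ge t+2^{j+1-J}(|A|-t)\ge1+2^{j+1-J}(|A|-1).
\]
The last step uses $2^{j+1-J}\le1$. For each $A$, this rank bound holds wherever a certain nonzero polynomial in $(\ell_j,\ell'_j)$, namely a minor, does not vanish. One choice therefore works for all $A$, which proves Eq.~\eqref{eq:invariant}.

Taking $j=J$ shows that some $|Y|\times|Y|$ minor of the matrix $(\psi_J(x))_{x\in Y}$ is a nonzero polynomial over $\F_2$ in the coefficients of the functionals. The entries of $\psi_j$ have degree at most $2^j-1$, so this minor has degree at most $2d|Y|$. At a point where the matrix has rank $|Y|-u$, constant row operations make $u$ rows vanish. The minor then has multiplicity at least $u$ there. Now apply (F7).
\end{proof}

The term $k^2$ in $\beta_k$ comes from ordinary hashing.

\begin{lem}\label{lem:light}
Let $t$ be a power of two, let $d$ be a positive integer, and let $|Y|\le td$. Let $\Lambda:\F_2^n\to\F_2^{\log t}$ be a uniformly random linear map. Call $x\in Y$ \emph{light} if its fiber contains at most $2d$ points of $Y$. Each $x$ is light with probability at least $1/2$. After the $t$ fiber indicators are appended as coordinates, the light points form a $2d$-colorable set.
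\end{lem}

\begin{proof}
The expected number of other points in the fiber of $x$ is less than $d$, so Markov's inequality applies. Points in distinct fibers become independent once the indicators are appended. It therefore suffices to use distinct colors within each fiber.
\end{proof}

Using Lemma~\ref{lem:hash} with $d$ of order $k$ would cost an extra factor $\log k$ for the field arithmetic. We avoid this by using it twice with $d$ of order $\sqrt k$.

\begin{prop}\label{prop:W}
For all $n$ and $k$, there is a random linear space $W$ of functions $\F_2^n\to\F_2$, each of cost at most $k/7$, such that
\[
\E\dim W|_X\ge c\,\rho_k(X)\qquad\text{for every }X\subset\F_2^n .
\]
\end{prop}

\begin{proof}
We first allow cost $C(k+1)$. Let $t$ be the least power of four with $t\ge k+1$, and let $d=2\sqrt t$. Append to $x$ the $t$ indicators of Lemma~\ref{lem:light}. On the enlarged space, let $h$ consist of $\log d$ bits of $H_{d,s}$, where $2^s=4d$. Let $h_1,h_2$ be independent copies of $h$. Define $W$ to be the space of functions that are affine, in the enlarged coordinates, on each of the $d^2$ fibers of $(h_1,h_2)$. Each such function has cost $O(t+d\log d+d^2)=O(k+1)$. The dimension of $W|_X$ is the sum, over the fibers, of the affine rank of the points of $X$ in that fiber.

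For a $d$-colorable $Y$, condition on the first stage and apply Lemma~\ref{lem:sample} with $p=1/d$ on $Y^\circ$. This gives
\begin{equation}\label{eq:quarter}
\E\sum_ur\big(Y\cap h^{-1}(u)\big)\ge\tfrac12\E|Y^\circ|\ge\tfrac14|Y| .
\end{equation}
Now let $Z$ be $d^2$-colorable, and split it into $d$ parts that are $d$-colorable. In each part and each fiber of $h_1$, keep a maximal independent subset. By Eq.~\eqref{eq:quarter}, the expected number of points kept is at least $|Z|/4$. The points kept in one fiber form a $d$-colorable set. Applying Eq.~\eqref{eq:quarter} to each of these sets with $h_2$ gives $\E\dim W|_Z\ge|Z|/16$.

Given $X$, pass to a subset $X'$ of size $\rho_k(X)$ that is independent in the matroid of (F1). By (F2), $X'$ is the union of a $t$-colorable set and a set of at most $k(k+1)\le t^2$ points. By Lemma~\ref{lem:light}, the enlarged copy of $X'$ contains a $3t$-colorable set $Z$ of expected size at least $|X'|/2$. Since $3t\le d^2$, we obtain $\E\dim W|_X\ge\rho_k(X)/32$.

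For $k=0$, the affine functions achieve $\dim W|_X=\rho_0(X)$ at cost zero. So for any $k$, there is a $k'\le k$ with $k+1\le C(k'+1)$ whose space has cost at most $k/7$. Then $\beta_k\le C^2\beta_{k'}$, and (F1) gives $\rho_k\le C^2\rho_{k'}$.
\end{proof}

\section{Proof of Theorem 1: lower bound}\label{app:lower}

\begin{lem}\label{lem:code}
Let $v_1,\dots,v_m$ be vectors over $\F_2$, and let $q$ lie in the polytope (F3) of their matroid. Then, with the maximum taken over linear functionals $\ell$,
\[
\E\max_\ell\sum_i\epsilon_i(-1)^{\ell(v_i)}\ge c\sum_i\sqrt{q_i}.
\]
\end{lem}

\begin{proof}
We use induction on $m$, and assume that $q$ maximizes the right side. Suppose that $q(A)$ equals the rank of $A$ for some nonempty proper set $A$ of indices. Then $q|_A$ lies in the polytope of $(v_i)_{i\in A}$, and the rest of $q$ lies in the polytope of the other vectors modulo the span of $A$. Choose $\ell_1$ optimally for the signs in $A$. The signs $\epsilon_i(-1)^{\ell_1(v_i)}$ with $i\notin A$ are still independent and uniform. Choose $\ell_2$ optimally for them, among the functionals vanishing on $A$. The functional $\ell_1+\ell_2$ gives the bound by induction, with no loss in $c$.

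Suppose that there is no such $A$. Then $q$ is constant, since otherwise a small transfer from a larger coordinate to a smaller one would improve it. Its sum is the total rank $\rho$, since otherwise it could be increased. So $q_i=\rho/m$, and we may assume $\rho\ge1$. By (F3), there is a random basis $B$ that contains each index with probability $\rho/m$.

Consider the $2^\rho$ codewords $(\ell(v_i))_i$. A codeword of weight at most $m/20$ has weight at most $\rho/10$ on $B$ with probability at least $1/2$. A codeword is determined by its restriction to $B$, and at most $2^{\rho/2}$ strings of length $\rho$ have weight at most $\rho/10$. So there are at most $2^{1+\rho/2}$ codewords of weight at most $m/20$. A greedy choice then gives at least $2^{\rho/2-1}$ codewords at pairwise Hamming distance greater than $m/20$. No $v_i$ is zero, so there are also two codewords at distance at least $m/2$. As $\max\{2,2^{\rho/2-1}\}\ge2^{\rho/4}$, (F5) gives the lower bound $c\sqrt{m\rho}=c\sum_i\sqrt{q_i}$.
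\end{proof}

\begin{proof}[Proof of the lower bound]
Let $p$ be optimal in Eq.~\eqref{eq:Gamma} for the weight \eqref{eq:mu}. On the support of $p$, put $\theta=p/\mu$ and $w=\theta^{-1/2}$, and put $\theta=w=0$ elsewhere. Draw the sample and, independently, the space $W$ of Proposition~\ref{prop:W}. Let $v_i\in W^*$ be evaluation at $x_i$.

Select each index $i$ independently with probability $\theta(x_i)$. Among the selected indices, choose a set $I$ with linearly independent $v_i$, greedily in order of decreasing $w(x_i)$. For $u>0$, let $Z_u$ be the set of selected inputs with $w\ge u$. Exactly $\dim W|_{Z_u}$ indices in $I$ have weight at least $u$. Proposition~\ref{prop:W} and Lemma~\ref{lem:sample} therefore give
\[
\E\sum_{i\in I}w(x_i)=\int_0^\infty\E\dim W|_{Z_u}\,du\ge\frac c2\int_0^\infty p(\{w\ge u\})\,du=\frac c2\sum_xp(x)w(x)=\frac c2\,\Gamma_k(\mu).
\]
Let $q_i$ be the probability that $i\in I$, given the sample and $W$. The vector $q$ lies in the polytope of the $v_i$. Also $q_i\le\theta(x_i)$, so $\sqrt{q_i}\ge q_iw(x_i)$. By Lemma~\ref{lem:code},
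\[
\E\max_{g\in W}\sum_i\epsilon_i(-1)^{g(x_i)}\ge c\,\Gamma_k(\mu).
\]

By Eq.~\eqref{eq:incl}, every $g\in W$ is computed in each of the three circuit classes. For $b=1$, the circuit has $f_\Phi(x,y)=\frac12+\frac12(-1)^{y+g(x)}$. The constant term averages to zero, and the signs $(-1)^{y_i}$ are absorbed into the $\epsilon_i$. For general $b$ and labels $0^b$, use the output $(g(x),0,\dots,0)$. This proves the Rademacher bound. The Gaussian bound follows from $\hat G_S\ge\sqrt{2/\pi}\,\hat R_S$, which is Jensen's inequality applied to the absolute values of the normal variables.
\end{proof}

\section{Proof of Corollary 2 and Examples 1 and 2}\label{app:ex}

\subsection{Corollary 2}

Let $p$ be feasible for $\Gamma_k$, and put $\lambda=2(k+1)^2/\log(k+2)$. A set $A$ of affine rank $r\ge1$ satisfies
\[
p(A)\le\min\{2^{r-1},(k+1)(r+k)\}\le\lambda r .
\]
To see the second inequality, use the first term when $r\le\log(k+2)$ and the second term otherwise. So $p/\lambda$ is feasible for $\Gamma_0$, and $\Gamma_k\le\sqrt\lambda\,\Gamma_0$.

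For optimality, let the inputs list a subspace of size $m$, where $(k+1)^2/2<m\le(k+1)^2$. Then $p=1$ is feasible and $\Gamma_k=m$. The Cauchy--Schwarz inequality gives $\Gamma_0\le\sqrt{m(1+\log m)}$.

\subsection{Examples 1 and 2}

By the Cauchy--Schwarz inequality, the objective in Eq.~\eqref{eq:Gamma} is at most $(m\sum_xp(x))^{1/2}$. Equality holds when $p$ is proportional to $\mu$.

In Example 1, $\sum_xp(x)\le N:=\min\{m,2^n,(k+1)(n+k+1)\}$. The constant $p=N/2^n$ is feasible, because $|A|\le2^{r(A)-1}$ and $(r+k)2^{-r}$ is nonincreasing in the integer $r\ge1$.

In Example 2, a set $A$ of edges that touches $v$ vertices has $|A|\le\Delta v/2$. A spanning forest shows that $r(A)\ge v/2$. Thus $|A|\le\Delta\,r(A)$, which also gives $\kappa_1\le\Delta+1$. The constant $p=\min\{1,2m/(n\Delta),(k+1)/\Delta\}$ is therefore feasible. Conversely, $\sum_xp(x)\le\min\{m,n\Delta/2\}$ always, and $\sum_xp(x)\le2n(k+1)$ when $k<\Delta$.

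\section{Proof of Theorem 3}\label{app:minimax}

For the upper bound, choose $\Phi\in\Omega$ to minimize $er_S$, and draw each $h(x)$ from its output distribution. By symmetrization, the expected excess error is at most $2R_D(\cF)\le C\varepsilon$.

For the lower bound, let $p$ be optimal for $\Gamma_k(m\pi)$. On the support of $\pi$, put $\eta=\sqrt{p/(m\pi)}\in[0,1]$. Then $\E_\pi\eta=\varepsilon$, so $\int_{\varepsilon/2}^1\pi(\eta\ge u)\,du\ge\varepsilon/2$. Hence there is a $u$ for which the set $L=\{\eta\ge u\}$ satisfies
\begin{equation}\label{eq:level}
u\,\pi(L)\ge\frac{\varepsilon}{2\ln(2/\varepsilon)} .
\end{equation}
Let $\pi_L$ be $\pi$ conditioned on $L$. Put $N=mu^2\pi(L)$ and $M=\lceil N\rceil$, and note that $N\pi_L\le p$.

Draw test points $\xi=(\xi_1,\dots,\xi_M)$ independently from $\pi_L$. Applying Lemma~\ref{lem:sample} after keeping each with probability $N/M$ shows that $\E\rho_k(\xi)\ge N/2$. Also $\rho_k(\xi)\ge1$, so $\E\rho_k(\xi)\ge M/3$. Draw $W$ from Proposition~\ref{prop:W}, and draw $g$ uniformly from $W$. With $\mathsf H$ denoting Shannon entropy,
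\[
\mathsf H(g(\xi)\mid W,\xi)=\E\dim W|_\xi\ge c_1M
\]
for a universal constant $c_1\in(0,1]$.

Let $\alpha=\sqrt{c_1/2}$. Define $D$ by giving $x\in L$ the label $g(x)$ with probability $(1+\alpha u)/2$, and giving every other input a uniform label. The binary entropy function satisfies $1-\mathsf h((1+z)/2)\le z^2$. Given $W$, the training sample therefore carries at most $m\pi(L)\alpha^2u^2\le c_1M/2$ bits of information about $g$. The same is true of the learner's output $h$.

Put $\delta=\Pr[h(\xi_1)\ne g(\xi_1)]$. Since $\xi$ is independent of $(W,g,h)$,
\[
c_1M/2\le\mathsf H(g(\xi)\mid W,\xi,h)\le M\,\mathsf h(\delta).
\]
Thus $\delta\ge c$. The function $g$ is computed by a circuit in $\Omega$, and $\E[er_D(h)-er_D(g)]=\alpha u\pi(L)\delta$. Some choice of $g$ attains at least this average, and Eq.~\eqref{eq:level} completes the proof.

\section{Proof of Theorem 4}\label{app:mem}

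Write $m=|X|$ and $\nu=m-r(X)$.

\subsection{Lower bounds}

Suppose that circuits in $\ROT^{(k)}$ compute every table with success probability above $1/2$ on each address. Then $j=0$ in Eq.~\eqref{eq:normal}. So the $b$ output bits of any table span at most $2k$ dimensions modulo the affine functions on $X$. The space of all functions on $X$ modulo affine ones has dimension $\nu$, and hence $\min\{b,\nu\}\le2k$. If $\nu\le2k$, we are done.

Otherwise $b\le2k$. A table on a nonempty set $A\subset X$ is determined by the signs of the $b|A|$ numbers $\Pr[y_l=1|x]-1/2$. If $b|A|\ge2k$, Lemma~\ref{lem:normal}(a) and (F6) give
\[
2^{b|A|}\le2^{6k(r(A)+3k)}(8eb|A|)^{2k}.
\]
In all cases, $b|A|\le Ck(r(A)+k)$. Considering $r(A)\ge k$ and $r(A)<k$ separately gives $\sigma_b(X)\le Ck$.

For the additive term, let $n=2^l-1+l$ and
\[
X=\{(e_u,0),\ (e_u,u):0\ne u\in\F_2^l\},
\]
where the $e_u$ are the unit vectors of $\F_2^{2^l-1}$. This set is $2$-colorable, so $\kappa_1(X)\le3$. Give the two points of each pair different labels. We use the parity argument of Ref.~\cite{GKZ}. In the notation of Lemma~\ref{lem:normal}, the output distribution depends on $x$ only through the $k+1$ parities that record whether $\mathsf X^x$ commutes with $P_1,\dots,P_k,Q_1$. If $k+1<l$, all of them vanish on some $(0,u)\ne0$, and the circuit cannot distinguish that pair. So $\tau_1(X)\ge l-1\ge\log n-2$.

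\subsection{Upper bound}

Let $s$ be the least power of two with $s\ge C_0\log(2m)$. The constant $C_0$ is chosen so that $2^s\ge1000s^2m^2$.

\begin{lem}\label{lem:exact}
If a set of $m$ points is $N$-colorable, then every $b$-bit table on it has cost $O(bN+s^3)$.
\end{lem}

\begin{proof}
Call the set $Y$. We may assume that $N$ is a power of two with $N\le2m$. If $b\ge s$, apply Lemma~\ref{lem:hash} with $d=N$. Since $2Nm<2^s$, some first stage has $Y^\circ=Y$. Then every $s$-bit table has cost $O(Ns)$, and $\lceil b/s\rceil$ such tables suffice.

Now let $b<s$. We may increase $N$ so that $N\ge s$. We cut $Y$ into cells by a sampling argument like that of Ref.~\cite{Karger}, with $H_{d,s}$ in place of a fully random function.

\emph{Splitting step.} Suppose that $Y$ is partitioned into $ad$-colorable cells, where $d$ is a power of two and $s\le d\le\max\{2m,8s^2\}$. Divide each cell into $a$ parts that are $d$-colorable, and refine the cells by $\log(d/s)$ bits of $H_{d,s}$. Except with probability $2dm/2^s$, the first stage makes the function fully random on each part. Condition on such a first stage.

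Fix a part, a hash value, and an affine subspace spanned by $\rho$ independent points of $Y$. The number of points of the part that lie in this subspace and have this hash value is binomial, with mean at most $s\rho$. By the Chernoff bound, it exceeds $8s\rho$ with probability at most $2^{-8s\rho}$. There are at most $m\cdot d\cdot m^\rho$ such choices for each $\rho\ge1$, so the total failure probability is less than one. By (F2), some outcome makes every new cell $8as$-colorable. The step costs $O(ds)$ and multiplies the number of cells by $d/s$.

Start with one cell. If $N\le s^2$, use the step with $(a,d)=(1,N)$. Otherwise use it with $(s,N/s)$ and then with $(1,8s^2)$. At cost $O(N+s^3)$, we obtain the indicators of at most $8N/s$ cells, each of which is $8s$-colorable.

\emph{Interpolation.} Let $g=(g_1,\dots,g_{10s})$ be the bits of ten independent copies of $H_{8s,s}$, which cost $O(s^2)$. Except with probability $160sm/2^s$, the first stages make $g$ fully random on each cell. In that case, a nonempty subset $A$ of a cell, of affine rank $\rho$, satisfies $\sum_{x\in A}g(x)\otimes\hat x=0$ with probability $2^{-10s\rho}$. There are at most $m^\rho2^{8s\rho}$ such subsets: choose a basis, and then a subset of the points of its cell in its span.

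By the union bound, some $g$ makes the vectors $g(x)\otimes\hat x$ linearly independent in every cell. Each output bit of the table can then be written as
\[
\sum_{\text{cells }B}\mathbf 1_B(x)\sum_{l=1}^{10s}g_l(x)\,\ell_{B,l}(x),
\]
with affine functions $\ell_{B,l}$. This costs $O(N)$ per output bit.
\end{proof}

Next we absorb a set of exceptional points, adapting the multilevel hashing of Ref.~\cite{Li}. Let $t$ be a power of two and let $|Y|\le td$. By Lemma~\ref{lem:light}, some linear map makes at least half of $Y$ light. Repeat on the remaining points with $t/2,t/4,\dots,1$, and append all the indicators, at total cost at most $2t$.

At each level, color the light points with the same $2d$ colors, using distinct colors within a fiber. Consider a nonempty subset of a color class and a point of the earliest level occurring in it. At that level, no other point of the subset lies in the same fiber, because points of later levels lie in fibers that are not light. So the subset does not sum to zero. We conclude:
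\begin{equation}\label{eq:lift}
\text{appending coordinates of cost }O(t)\text{ makes any set of at most }td\text{ points }2d\text{-colorable.}
\end{equation}

Let $k=\lceil\sigma_b(X)\rceil$ and $d=\lceil k/b\rceil\le2k/b$. Every $A\subset X$ satisfies $b|A|\le k\,r(A)+k^2$. By (F2), $X$ is the union of a $d$-colorable set and at most $kd$ other points. By Eq.~\eqref{eq:lift}, it becomes $3d$-colorable at cost $O(k)$. Lemma~\ref{lem:exact} then computes every table at cost $O(\sigma_b(X)+s^3)$.

Alternatively, $X$ is the union of an independent set and $\nu$ other points. By Eq.~\eqref{eq:lift} with $d=1$, it becomes $3$-colorable at cost $O(\nu)$. Use Lemma~\ref{lem:exact} to compute, at cost $O(s^3)$, the table that is zero on the independent set and numbers the other points $1,\dots,\nu$. Appending the indicators of these numbers costs $O(\nu)$ and makes all of $X$ independent. Every table is then affine in the new coordinates, so its cost is $O(\nu+s^3)$.

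Finally, $m\le n+1+\nu$ and $m\le k(n+1+k)$. Hence $s=O(\log(2n)+\log(2+\kappa_b(X)))$, and so $s^3=O(\log^3(2n)+\kappa_b(X))$. Taking the cheaper construction and using Eq.~\eqref{eq:incl} completes the proof.

\end{document}
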